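# THE NUMBER OF MAXIMIZERS IN THE LEGENDRE-FENCHEL CONJUGATE OF THE PRODUCT OF TWO POSITIVE-DEFINITE QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the product of two positive-definite quadratic forms on $R^n$ with matrices $A$ and $B$. When $f$ is not convex, the supremum defining its Legendre-Fenchel conjugate may have several stationary points and several maximizers. We determine how many there can be. Over all pairs for which the condition number of $B^{-1/2}AB^{-1/2}$ is at most $\kappa$, the largest number of solutions of $\nabla f(y)=x$ is exactly $2\min\{n,k\}-1$, where $k$ is the least positive integer with $\kappa\le\cot^4(\pi/(4k+4))$. The largest number of local maximizers, and of global maximizers, is exactly $\min\{n,k\}$. Thus the known convexity threshold $17+12\sqrt2=\cot^4(\pi/8)$ is the first of an infinite sequence of sharp thresholds. The same number $\min\{n,k\}$ is the worst-case number of points needed to represent the convex envelope of $f$. We also find the thresholds for products with unequal exponents, and the largest number of modes of a hyperbolic secant mixture with centers in a given interval.

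**Key words.** Convex analysis, quadratic form, Legendre-Fenchel conjugate, condition number, convex envelope, Gauss quadrature

**AMS subject classifications.** 15A63, 41A55, 52A41, 90C26

## 1. Introduction.

The Legendre-Fenchel conjugate of a function $h:R^n\to R$ is
$$h^*(x)=\sup_{y\in R^n}\ x^Ty-h(y).$$
If $h$ is differentiable and grows superlinearly, the supremum is attained at one or more solutions of $\nabla h(y)=x$. These maximizers determine the subdifferential of $h^*$ and the flat pieces of the convex envelope $h^{**}$.

Let $A,B$ be $n\times n$ positive definite matrices, and consider
$$f(y)=q_A(y)q_B(y),\qquad q_A(y)=\tfrac12y^TAy,\quad q_B(y)=\tfrac12y^TBy. \tag{1.1}$$
Write $\kappa(A,B)$ for the condition number of $B^{-1/2}AB^{-1/2}$. Hiriart-Urruty [4] asked for the conjugate of $f$. Zhao [13] proved that if $f$ is convex and $x\ne0$, then
$$f^*(x)=3\alpha^{1/3}\left(\frac{x^T(A+\alpha B)^{-1}x}{4}\right)^{2/3}, \tag{1.2}$$
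where $\alpha$ is any positive root of
$$g(\alpha):=\alpha-\frac{x^T(A+\alpha B)^{-1}A(A+\alpha B)^{-1}x}{x^T(A+\alpha B)^{-1}B(A+\alpha B)^{-1}x}=0. \tag{1.3}$$
He showed that the root is unique when $\kappa(A,B)<3+2\sqrt3$, and observed that (1.3) is a polynomial equation of degree up to $2n-1$. After further work in [14], Lin and Sinnamon [8] proved that $f$ is convex if and only if $\kappa(A,B)\le17+12\sqrt2$. Xia [12] then obtained the conjugate without the convexity assumption.

Beyond the convexity threshold, equation (1.3) can have several roots, one for each solution of $\nabla f(y)=x$, and they have to be compared. As far as we know, the only bound on their number in the literature is the degree of the equation. This leads to the following question: *For a given bound on the condition number, how many solutions can $\nabla f(y)=x$ have, and how many of them can be maximizers?*

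We answer this question exactly. Put
$$\kappa_k=\cot^4\frac{\pi}{4k},\qquad \nu(\kappa)=\min\{k\ge1:\ \kappa\le\kappa_{k+1}\}. \tag{1.4}$$
Suppose that $\kappa(A,B)\le\kappa$, and let $m=\min\{n,\nu(\kappa)\}$. We prove that there are at most $2m-1$ solutions and at most $m$ local maximizers. For suitable $A,B,x$ there are $2m-1$ solutions, and $m$ of them are global maximizers (Theorem 4.2). The first cases are as follows, and the bounds hold in every dimension.

| $\kappa(A,B)$ at most | solutions, at most | maximizers, at most |
|---|---|---|
| $\kappa_2=17+12\sqrt2\approx33.97$ | 1 | 1 |
| $\kappa_3=97+56\sqrt3\approx193.99$ | 3 | 2 |
| $\kappa_4\approx638.78$ | 5 | 3 |
| $\kappa_5\approx1589.1$ | 7 | 4 |

The first row is essentially the theorem of Lin and Sinnamon. To our knowledge all the later thresholds are new. As $\kappa\to\infty$ we have $\nu(\kappa)\sim(\pi/4)\kappa^{1/4}$.

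The proof minimizes the condition number over all data for which (1.3) has at least $2k-1$ roots, counted with multiplicity. The main step shows that at a minimizer all the roots coincide. Its key ingredient is the rational identity (3.6) below. Once the roots coincide, the problem becomes one about Gauss quadrature.

The other tools are classical. The separation argument follows the geometric approach to moment problems [6], with the difference that our interpolation points are free to move. The extremal examples use the link between Gauss quadrature and multipoint Padé approximation [2, 3]. The quadratic majorants in Section 2 come from the arithmetic-geometric mean inequality; see [9] for a recent study of them.

Section 2 reduces the question to one variable, and Section 3 solves the resulting extremal problem. Section 4 constructs the examples and proves the main theorem. Section 5 treats the convex envelope and an application to mixture densities. Conclusions follow.

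*Notation:* All matrices are real and symmetric, and $M\succ0$ means that $M$ is positive definite. We write $\mathcal M$ for the set of nonzero finite positive measures with compact support in $(0,\infty)$. For $\mu\in\mathcal M$, $\kappa(\mu)$ is the ratio of the largest and smallest points of its support. A *dilation* of $\mu$ is its image under a map $\lambda\mapsto c\lambda$ with $c>0$.

## 2. Reduction to a univariate problem.

Exponents cause no extra difficulty, so from now on we consider
$$f(y)=q_A(y)^a\,q_B(y)^b,\qquad a,b>0,\quad d:=a+b>\tfrac12,\quad \theta:=b/d\in(0,1). \tag{2.1}$$
The product (1.1) is the case $a=b=1$, $\theta=1/2$. The function $f$ is positively homogeneous of degree $2d>1$ and continuously differentiable. Since $y^T\nabla f(y)=2d\,f(y)$, the only solution of $\nabla f(y)=0$ is $y=0$. We therefore fix $x\ne0$, and for $\alpha>0$ we set
$$z_\alpha=(A+\alpha B)^{-1}x,\qquad w(\alpha)=x^Tz_\alpha,\qquad \varphi(\alpha)=\alpha^\theta w(\alpha).$$

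The weighted arithmetic-geometric mean inequality gives
$$f(y)\le f_\alpha(y):=\Big(\theta^\theta(1-\theta)^{1-\theta}\alpha^{-\theta}\big(q_A(y)+\alpha q_B(y)\big)\Big)^d. \tag{2.2}$$
For $y\neq0$, equality holds if and only if
$$\alpha=\tau(y):=\frac{\theta\,q_A(y)}{(1-\theta)\,q_B(y)}.$$

The function $f_\alpha$ is the power $2d>1$ of a Euclidean norm. Hence $x^Ty-f_\alpha(y)$ has a unique stationary point $y_\alpha$, which is its maximizer. This point is a positive multiple of $z_\alpha$ and depends continuously on $\alpha$. The maximum value is
$$f_\alpha^*(x)=C\varphi(\alpha)^{d/(2d-1)}, \tag{2.3}$$
where $C>0$ depends only on $a$ and $b$.

Let $g(\alpha)=\alpha-\tau(z_\alpha)$, which agrees with (1.3) when $\theta=1/2$. From $w=z_\alpha^T(A+\alpha B)z_\alpha$ and $w'=-z_\alpha^TBz_\alpha$ we get
$$\Phi(\alpha):=\alpha^{1-\theta}\varphi'(\alpha)=\theta w(\alpha)+\alpha w'(\alpha)=-(1-\theta)\,(z_\alpha^TBz_\alpha)\,g(\alpha).$$
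So the positive roots of $g$ are the critical points of $\varphi$.

**Lemma 2.1.** *Let $A,B\succ0$ and $x\ne0$. The map $\alpha\mapsto y_\alpha$ is a bijection from the critical points of $\varphi$ onto the solutions of $\nabla f(y)=x$. Under this bijection, the local (global) maximizers of $\varphi$ correspond to the local (global) maximizers of $\psi(y):=x^Ty-f(y)$.*

*Proof.* For $y\ne0$, the nonnegative function $f_{\tau(y)}-f$ vanishes at $y$, so $\nabla f(y)=\nabla f_{\tau(y)}(y)$. Thus $\nabla f(y)=x$ if and only if $y\neq0$ and $y=y_{\tau(y)}$. Also $\tau(y_\alpha)=\tau(z_\alpha)$, so $g(\alpha)=0$ if and only if $\tau(y_\alpha)=\alpha$. Hence $\alpha\mapsto y_\alpha$ and $y\mapsto\tau(y)$ are mutually inverse maps between the two sets.

By (2.2), for all $y\ne0$ and $\alpha>0$,
$$\psi(y)\le f^*_{\tau(y)}(x),\qquad f_\alpha^*(x)\le\psi(y_\alpha).$$
Both are equalities at corresponding critical points. The claim about local maximizers now follows from (2.3) and the continuity of $\tau(y)$ and $y_\alpha$. Since $\psi(0)=0<f_\alpha^*(x)$, the two inequalities also give $\sup_y\psi(y)=\sup_\alpha f_\alpha^*(x)$. This proves the claim about global maximizers. □

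For $a=b=1$, (2.3) is the right-hand side of (1.2), so $f^*(x)$ is the largest value of (1.2) over the roots of (1.3). We claim no novelty for this description of the conjugate; see [12, 13].

Write $B^{-1/2}x=\sum_iv_i$, where the $v_i\ne0$ are eigenvectors of $B^{-1/2}AB^{-1/2}$ with distinct eigenvalues $\lambda_i$. Then
$$B^{1/2}z_\alpha=\sum_i\frac{v_i}{\alpha+\lambda_i},\qquad w(\alpha)=\sum_i\frac{\|v_i\|^2}{\alpha+\lambda_i}. \tag{2.4}$$
This suggests defining, for any $\mu\in\mathcal M$,
$$w_\mu(\alpha)=\int\frac{d\mu(\lambda)}{\alpha+\lambda},\qquad \varphi_\mu(\alpha)=\alpha^\theta w_\mu(\alpha),\qquad \Phi_\mu(\alpha)=\alpha^{1-\theta}\varphi_\mu'(\alpha)=\int K(\alpha,\lambda)\,d\mu(\lambda),$$
where
$$K(\alpha,\lambda)=\frac{\theta\lambda-(1-\theta)\alpha}{(\alpha+\lambda)^2}=\frac{\lambda}{(\alpha+\lambda)^2}-\frac{1-\theta}{\alpha+\lambda}=-\Big(\lambda\frac{\partial}{\partial\lambda}+1-\theta\Big)\frac1{\alpha+\lambda}. \tag{2.5}$$

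By (2.4), $\varphi=\varphi_\mu$ for $\mu=\sum_i\|v_i\|^2\delta_{\lambda_i}$, and $\kappa(\mu)\le\kappa(A,B)$. Conversely, every $\mu\in\mathcal M$ supported on at most $n$ points arises in this way with $\kappa(A,B)=\kappa(\mu)$. To see this, take $B=I$ and $A$ diagonal, repeating an eigenvalue if necessary.

Let $Z(\mu)$ be the number of positive zeros of $\Phi_\mu$, counted with multiplicity. Both $Z(\mu)$ and $\kappa(\mu)$ are unchanged when $\mu$ is dilated or multiplied by a positive constant.

**Lemma 2.2.** *Let $\mu\in\mathcal M$ be supported in $[\lambda',\lambda'']$.*

(i) *All positive zeros of $\Phi_\mu$ lie in $\frac{\theta}{1-\theta}[\lambda',\lambda'']$, and $Z(\mu)$ is finite and odd.*

(ii) *If $\mu$ is supported on $r$ points, then $Z(\mu)\le2r-1$.*

(iii) *If $\varphi_\mu$ has $p$ local maximizers, then it has at least $2p-1$ critical points.*

*Proof.* The function $\Phi_\mu$ is analytic for $\operatorname{Re}\alpha>0$. By (2.5) it is positive to the left of the stated interval and negative to the right of it. This gives (i). In case (ii), $\Phi_\mu(\alpha)\prod_i(\alpha+\lambda_i)^2$ is a nonzero polynomial of degree at most $2r-1$. For (iii), all local extrema are strict by (i), and there is a local minimizer between any two local maximizers. □

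## 3. The smallest condition number producing $2k-1$ roots.

In this section we minimize $\kappa(\mu)$ subject to $Z(\mu)\ge2k-1$. We first recall the facts about Gauss quadrature that will be used (see [2, 11]).

Let $\sigma$ be a finite positive measure whose support is $[0,1]$, and let $P$ be its monic orthogonal polynomial of degree $k$. The zeros of $P$ are simple and lie in $(0,1)$. As $k$ increases, the smallest zero decreases strictly to $0$ and the largest increases strictly to $1$. There is a unique measure $\sigma_k$ on the zeros of $P$ that has the same moments as $\sigma$ up to order $2k-1$. It is called the $k$-point Gauss rule, and all its weights are positive. For $F\in C^{2k}[0,1]$, Markov's error formula states that
$$\int F\,d\sigma-\int F\,d\sigma_k=\frac{F^{(2k)}(\xi)}{(2k)!}\int P^2\,d\sigma\qquad\text{for some }\xi\in[0,1]. \tag{3.1}$$

We apply this to the beta distribution
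$$d\beta(t)=\frac{\sin\pi\theta}{\pi}\,t^{\theta-1}(1-t)^{-\theta}\,dt,\qquad 0<t<1.$$
Let $t_1<\dots<t_k$ be the nodes of its Gauss rule $\beta_k$, and define
$$\kappa_k=\frac{t_k(1-t_1)}{t_1(1-t_k)},\qquad \nu(\kappa)=\min\{k\ge1:\ \kappa\le\kappa_{k+1}\}. \tag{3.2}$$
Then $1=\kappa_1<\kappa_2<\cdots$ and $\kappa_k\to\infty$. The $t_i$ are the zeros of a shifted Jacobi polynomial. For $\theta=1/2$ they are the Chebyshev nodes $t_i=\sin^2\frac{(2i-1)\pi}{4k}$, and (3.2) reduces to (1.4).

To each $\mu\in\mathcal M$ we associate the image $\hat\mu$ of the measure $(1+\lambda)^{-1}d\mu(\lambda)$ under $t=1/(1+\lambda)$. Every nonzero finite positive measure with compact support in $(0,1)$ equals $\hat\mu$ for exactly one $\mu\in\mathcal M$. For $\alpha>0$ we have
$$w_\mu(\alpha)=\int\frac{d\hat\mu(t)}{1+(\alpha-1)t},\qquad \alpha^{-\theta}=\int\frac{d\beta(t)}{1+(\alpha-1)t}. \tag{3.3}$$
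The first identity is a change of variable. The second follows from the binomial series and analytic continuation, because the $i$th moment of $\beta$ is $\theta(\theta+1)\cdots(\theta+i-1)/i!$.

Let $\gamma_k\in\mathcal M$ be the measure with $\hat\gamma_k=\beta_k$. Its atoms are the points $1/t_i-1$, so $\kappa(\gamma_k)=\kappa_k$. The first lemma handles the case in which all the roots coincide.

**Lemma 3.1.** *The function $\Phi_{\gamma_k}$ has a zero of multiplicity at least $2k-1$ at $\alpha=1$. If $\mu\in\mathcal M$ and $\Phi_\mu$ has a positive zero of multiplicity at least $2k-1$, then either $\kappa(\mu)>\kappa_k$, or $\mu$ is a constant multiple of a dilation of $\gamma_k$.*

*Proof.* Expanding (3.3) about $\alpha=1$ shows that $\varphi_\mu(\alpha)=1+O((\alpha-1)^{2k})$ if and only if $\hat\mu$ and $\beta$ have the same moments up to order $2k-1$. This proves the first claim.

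For the second, dilate and rescale $\mu$ so that the zero is at $1$ and $\varphi_\mu(1)=1$. The moments then agree. With $P(t)=\prod_i(t-t_i)$, orthogonality gives
$$\int\frac{P(t)^2}{t-t_1}\,d\hat\mu(t)=\int P(t)\,\frac{P(t)}{t-t_1}\,d\beta(t)=0.$$
If $\hat\mu$ is supported in $[t_1,1)$, the polynomial on the left is nonnegative on its support. Hence $\hat\mu$ is supported on the zeros of $P$, and so $\hat\mu=\beta_k$. The same argument with $P(t)^2/(t_k-t)$ applies if $\hat\mu$ is supported in $(0,t_k]$. In the remaining case the support of $\hat\mu$ contains a point below $t_1$ and a point above $t_k$, so $\kappa(\mu)>\kappa_k$. □

Now fix $k\ge2$ and let
$$L=\inf\{\kappa(\mu):\ \mu\in\mathcal M,\ Z(\mu)\ge2k-1\}. \tag{3.4}$$
By Lemma 3.1, $L\le\kappa_k$. The next lemma is an optimality condition for (3.4).

**Lemma 3.2.** *The infimum (3.4) is attained, and $L>1$. Let $\mu$ be a minimizer, dilated so that it is supported in $[1,L]$. Let $\alpha_1,\dots,\alpha_\ell$ be the distinct positive zeros of $\Phi_\mu$, with multiplicities $m_1,\dots,m_\ell$. Then there is a nonzero real rational function $u$ with the following properties.*

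(a) *$u(\infty)=0$, all poles of $u$ are among the points $-\alpha_j$, and the order of the pole at $-\alpha_j$ is at most $m_j-1$.*

(b) *The function $h(\lambda):=-\lambda u'(\lambda)-(1-\theta)u(\lambda)$ is nonnegative on $[1,L]$ and vanishes on the support of $\mu$.*

*Proof.* Take probability measures $\mu^{(i)}$ on $[1,L+1/i]$ with $Z(\mu^{(i)})\ge2k-1$. A subsequence converges weakly to a probability measure $\mu$ on $[1,L]$. Along it, $\Phi_{\mu^{(i)}}\to\Phi_\mu$ locally uniformly in $\operatorname{Re}\alpha>0$. By Lemma 2.2(i), $\Phi_\mu\not\equiv0$, and the positive zeros of all these functions lie in one compact subinterval of $(0,\infty)$. Hurwitz's theorem gives $Z(\mu)\ge2k-1$, so the infimum is attained. A single atom has $Z=1$, so $L>1$.

Now let $\mu$ be any minimizer supported in $[1,L]$, and put $N=\sum_jm_j\ge2k-1$. For small $s\in R^\ell$ define
$$V(s,\lambda)=\big(\partial_\alpha^iK(\alpha_j+s_j,\lambda)\big)_{1\le j\le\ell,\ 0\le i\le m_j-1}\in R^N,$$
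and let $e_{j,i}$ be the coordinate vectors of $R^N$. The map $s\mapsto\int V(s,\lambda)\,d\mu(\lambda)$ vanishes at $s=0$. Its partial derivative there with respect to $s_j$ is
$$D_j=\Phi_\mu^{(m_j)}(\alpha_j)\,e_{j,m_j-1}\ne0.$$
Let $\mathcal C$ be the convex cone generated by the vectors $\pm D_j$ and the vectors $V(0,\lambda)$ with $1<\lambda<L$. We claim that $\mathcal C\ne R^N$.

Suppose that $\mathcal C=R^N$. Represent each $\pm e_{j,i}$ as a nonnegative combination of generators. These representations involve finitely many points $\xi_1,\dots,\xi_p\in(1,L)$. Split each coordinate of $\zeta\in R^N$ into its positive and negative parts and add the corresponding representations. This gives continuous functions $\eta_i(\zeta)\ge0$ and $s_j(\zeta)$, all $O(\|\zeta\|)$, such that
$$\sum_{i=1}^p\eta_i(\zeta)V(0,\xi_i)+\sum_{j=1}^\ell s_j(\zeta)D_j=\zeta.$$
For small $\zeta$ and small $\varepsilon\ge0$, put
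$$\Psi_\varepsilon(\zeta)=\int V\big(s(\zeta),\min\{\lambda,L-\varepsilon\}\big)\,d\mu(\lambda)+\sum_{i=1}^p\eta_i(\zeta)V(s(\zeta),\xi_i).$$
Then $\Psi_0(\zeta)=\zeta+O(\|\zeta\|^2)$.

Choose $\delta>0$ so that, on the ball $\|\zeta\|\le\delta$, the numbers $\alpha_j+s_j(\zeta)$ are distinct and positive and $\|\Psi_0(\zeta)-\zeta\|\le\delta/2$. Then choose $\varepsilon>0$ so that all $\xi_i\le L-\varepsilon$ and $\|\Psi_\varepsilon-\Psi_0\|\le\delta/2$ on the ball. The continuous map $\zeta\mapsto\zeta-\Psi_\varepsilon(\zeta)$ sends the ball into itself. By Brouwer's theorem, $\Psi_\varepsilon(\zeta)=0$ for some $\zeta$ in the ball.

Let $\tilde\mu$ be the sum of $\sum_i\eta_i(\zeta)\delta_{\xi_i}$ and the image of $\mu$ under $\lambda\mapsto\min\{\lambda,L-\varepsilon\}$. The equation $\Psi_\varepsilon(\zeta)=0$ says that $\Phi_{\tilde\mu}$ vanishes to order at least $m_j$ at each $\alpha_j+s_j(\zeta)$. So $Z(\tilde\mu)\ge N$, while $\kappa(\tilde\mu)\le L-\varepsilon$. This contradicts (3.4) and proves the claim.

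A convex cone other than $R^N$ lies in a closed half-space. So there is $c\ne0$ with $c^Tv\ge0$ for all $v\in\mathcal C$. Since $\pm D_j\in\mathcal C$, we have $c_{j,m_j-1}=0$ for every $j$. Define
$$u(\lambda)=\sum_{j=1}^\ell\sum_{i=0}^{m_j-2}c_{j,i}\,\frac{(-1)^i\,i!}{(\lambda+\alpha_j)^{i+1}}.$$
This function satisfies (a), and it is nonzero by the uniqueness of partial fractions. The last expression in (2.5) shows that $h(\lambda)=c^TV(0,\lambda)$. Hence $h\ge0$ on $[1,L]$ and $\int h\,d\mu=0$, which gives (b). □

We can now prove the main result of this section.

**Theorem 3.3.** *Let $k\ge2$ and $\mu\in\mathcal M$. If $Z(\mu)\ge2k-1$, then $\kappa(\mu)\ge\kappa_k$. If moreover $\kappa(\mu)=\kappa_k$, then $\Phi_\mu$ has only one distinct positive zero, and $\mu$ is a constant multiple of a dilation of $\gamma_k$.*

*Proof.* Let $\mu$ be any minimizer of (3.4), and use the notation of Lemma 3.2. It suffices to prove that $\ell=1$. Indeed, Lemma 3.1 then gives $L=\kappa_k$ and identifies the minimizers.

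For $\lambda>0$ we have
$$\big(\lambda^{1-\theta}u(\lambda)\big)'=-\lambda^{-\theta}h(\lambda). \tag{3.5}$$
The rational function $h$ is not identically zero, since otherwise $u$ would be a nonzero multiple of $\lambda^{\theta-1}$, which is not rational. So $h$ has finitely many zeros, and property (b) has two consequences. First, $\lambda^{1-\theta}u(\lambda)$ is strictly decreasing on $[1,L]$. Second, $\mu=\sum_{i=1}^r\mu_i\delta_{\lambda_i}$, with $\mu_i>0$, distinct $\lambda_i$, and $h(\lambda_i)=0$. Here $r\ge2$ because $L>1$.

Consider the rational function
$$R(\alpha)=u(-\alpha)\,\Phi_\mu(\alpha).$$
At $\alpha_j$, the first factor has a pole of order at most $m_j-1$, and the second has a zero of order $m_j$. Hence
$$R(\alpha_j)=0,\qquad j=1,\dots,\ell.$$
The only possible poles of $R$ are therefore the points $-\lambda_i$. Near such a point,
$$u(-\alpha)=u(\lambda_i)-u'(\lambda_i)(\alpha+\lambda_i)+O\big((\alpha+\lambda_i)^2\big).$$
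By the middle expression in (2.5), the principal part of $R$ at $-\lambda_i$ is
$$\mu_i\left(\frac{\lambda_iu(\lambda_i)}{(\alpha+\lambda_i)^2}+\frac{h(\lambda_i)}{\alpha+\lambda_i}\right).$$
Since $h(\lambda_i)=0$ and $R(\infty)=0$, we obtain the identity
$$u(-\alpha)\,\Phi_\mu(\alpha)=\sum_{i=1}^r\frac{\mu_i\lambda_i\,u(\lambda_i)}{(\alpha+\lambda_i)^2}. \tag{3.6}$$

The right-hand side vanishes at $\alpha_1$, so $u$ has a zero $\lambda_*\in[1,L]$. The strict monotonicity obtained from (3.5) then gives $u(\lambda)(\lambda-\lambda_*)<0$ for all other $\lambda\in[1,L]$. As $r\ge2$, some $\lambda_i$ differs from $\lambda_*$. Hence, for all $\alpha>0$,
$$\frac{d}{d\alpha}\Big((\alpha+\lambda_*)^2R(\alpha)\Big)=2(\alpha+\lambda_*)\sum_{i=1}^r\frac{\mu_i\lambda_i\,u(\lambda_i)(\lambda_i-\lambda_*)}{(\alpha+\lambda_i)^3}<0.$$
Thus $R$ has at most one positive zero. Since it vanishes at $\alpha_1,\dots,\alpha_\ell$, we conclude that $\ell=1$. □

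**Corollary 3.4.** *Let $k\ge1$ and $\mu\in\mathcal M$. If $\kappa(\mu)\le\kappa_{k+1}$, then $\varphi_\mu$ has at most $2k-1$ critical points and at most $k$ local maximizers.*

*Proof.* Apply Theorem 3.3 with $k+1$ in place of $k$. Either $\varphi_\mu$ has a single critical point, or $Z(\mu)\le2k$. In the second case $Z(\mu)\le2k-1$, because $Z(\mu)$ is odd. Lemma 2.2(iii) gives the bound on local maximizers. □

## 4. The number of solutions and maximizers.

We next show that the bound on the condition number need only exceed $\kappa_k$ for $k$ distinct global maximizers to be possible.

**Lemma 4.1.** *Let $k\ge1$ and $\kappa>\kappa_k$. There is $\mu\in\mathcal M$, supported on $k$ points and with $\kappa(\mu)<\kappa$, such that $\varphi_\mu$ has exactly $k$ global maximizers and exactly $2k-1$ critical points. All these critical points are nondegenerate.*

*Proof.* Choose distinct positive numbers $\alpha_1,\dots,\alpha_k$, and put
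$$W(t)=\prod_{j=1}^k\big(1+(\alpha_j-1)t\big).$$
This polynomial is positive on $[0,1]$. Let $\sigma_k$ be the $k$-point Gauss rule of $d\sigma=W^{-2}d\beta$, and define $\mu$ by $d\hat\mu=W^2d\sigma_k$. By (3.3),
$$\alpha^{-\theta}-w_\mu(\alpha)=\int F_\alpha\,d\sigma-\int F_\alpha\,d\sigma_k,\qquad F_\alpha(t):=\frac{W(t)^2}{1+(\alpha-1)t}.$$
For $\alpha\ne1$, the function $F_\alpha$ is the sum of a polynomial of degree at most $2k-1$ and
$$\frac{W\big(1/(1-\alpha)\big)^2}{1+(\alpha-1)t},\qquad\text{where}\quad W\Big(\frac1{1-\alpha}\Big)=\prod_{j=1}^k\frac{\alpha_j-\alpha}{1-\alpha}.$$
Therefore
$$\frac{F_\alpha^{(2k)}(t)}{(2k)!}=\frac{\prod_{j=1}^k(\alpha-\alpha_j)^2}{(1+(\alpha-1)t)^{2k+1}},$$
and by continuity this also holds for $\alpha=1$.

Formula (3.1) now shows that $\varphi_\mu(\alpha)\le1$ for all $\alpha>0$, with equality exactly at $\alpha_1,\dots,\alpha_k$. By Lemma 2.2(ii) and (iii), $\varphi_\mu$ has exactly $2k-1$ critical points, each a simple zero of $\Phi_\mu$.

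Finally, let all the $\alpha_j$ tend to $1$, keeping them distinct. Then $W\to1$ uniformly on $[0,1]$, so the moments of $\sigma$ tend to those of $\beta$. The monic orthogonal polynomial of degree $k$ depends continuously on these moments, so the nodes of $\sigma_k$ tend to $t_1,\dots,t_k$. Hence $\kappa(\mu)\to\kappa_k<\kappa$. □

The main result of the paper follows. Recall that $\nu$ is defined by (3.2), and is given by (1.4) whenever $a=b$.

**Theorem 4.2.** *Let $f$ be the product (1.1), or more generally the function (2.1).*

(i) *Let $A,B\succ0$, let $r$ be the number of distinct eigenvalues of $B^{-1/2}AB^{-1/2}$, and put $m=\min\{r,\nu(\kappa(A,B))\}$. For every $x\in R^n$, the equation $\nabla f(y)=x$ has at most $2m-1$ solutions, and $x^Ty-f(y)$ has at most $m$ local maximizers. For $x\ne0$, the equation $g(\alpha)=0$ has at most $2m-1$ distinct positive roots.*

(ii) *Let $n\ge1$ and $\kappa\ge1$, and put $m=\min\{n,\nu(\kappa)\}$. There are $n\times n$ matrices $A,B\succ0$ with $\kappa(A,B)\le\kappa$, and a vector $x\ne0$, such that $\nabla f(y)=x$ has exactly $2m-1$ solutions, of which exactly $m$ are global maximizers of $x^Ty-f(y)$.*

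*Proof.* (i) The case $x=0$ was settled after (2.1). For $x\ne0$, the measure $\mu$ given by (2.4) is supported on at most $r$ points and satisfies $\kappa(\mu)\le\kappa(A,B)$. By Lemma 2.2 and Corollary 3.4, $\varphi$ has at most $2m-1$ critical points and at most $m$ local maximizers. Now apply Lemma 2.1.

(ii) If $m=1$, take $A=B$ and any $x\ne0$. If $m\ge2$, the definition of $\nu$ gives $\kappa>\kappa_{\nu(\kappa)}\ge\kappa_m$. Take the measure of Lemma 4.1 with $k=m$. Since $m\le n$, it arises from some $A,B,x$ with $\kappa(A,B)=\kappa(\mu)<\kappa$. Lemma 2.1 completes the proof. □

**Example 4.3.** Take $a=b=1$, $A=\operatorname{diag}(1,16,256)$, $B=I$ and $x=(\sqrt{17},6,4\sqrt{17})^T$. With $\alpha=p^2$ and $p>0$,
$$\varphi(\alpha)=\frac{17p}{p^2+1}+\frac{36p}{p^2+16}+\frac{272p}{p^2+256}=\frac{25}2\left(1-\frac{(p-4)^2(p^2-9p+16)^2}{(p^2+1)(p^2+16)(p^2+256)}\right).$$
So $f^*(x)=3(25/8)^{2/3}$ is attained at three points, and $\nabla f(y)=x$ has five solutions. Since $\kappa_3<256<\kappa_4$, no pair with this condition number gives more, in any dimension.

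**Remark 4.4.** The extremal spectra are not exceptional. Write the measure of Lemma 4.1 as $\sum_{i=1}^k\mu_i\delta_{\lambda_i}$, and consider the equations
$$\varphi_\mu(\alpha_j)=1,\qquad \varphi_\mu'(\alpha_j)=0,\qquad j=1,\dots,k,$$
in the unknowns $\mu_i$ and $\alpha_j$. Their Jacobian is block triangular. Its diagonal blocks are the scaled Cauchy matrix $[\alpha_j^\theta/(\alpha_j+\lambda_i)]$ and $\operatorname{diag}(\varphi_\mu''(\alpha_j))$, and both are nonsingular.

After any sufficiently small change of the $\lambda_i$, we can therefore choose positive weights that give $k$ local maximizers of equal height. These are global, since Lemma 2.2 allows no others and $\varphi_\mu$ tends to $0$ at $0$ and at $\infty$. Thus $k$ global maximizers occur, for a suitable $x$, whenever $B^{-1/2}AB^{-1/2}$ has an eigenvalue sufficiently close to each $\lambda_i$.

## 5. The convex envelope and mixture densities.

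By Carathéodory's theorem, each value of the convex envelope $f^{**}$ is a convex combination of at most $n+1$ values of $f$ (see [5]). For our functions, the number of values needed is bounded in terms of the condition number alone.

**Theorem 5.1.** *Let $f$ be given by (2.1), and let $A,B$ and $m$ be as in Theorem 4.2(i).*

(i) *For every $x$, the subdifferential $\partial f^*(x)$ is a simplex of dimension at most $m-1$. Its vertices are the global maximizers of $x^Ty-f(y)$.*

(ii) *Every $y\in R^n$ has, up to order, exactly one representation as a finite convex combination $y=\sum_jp_jy^j$ of distinct points, with all $p_j>0$, such that*
$$f^{**}(y)=\sum_jp_jf(y^j).$$
*This representation has at most $m$ terms.*

(iii) *For all $n\geq 1$ and $\kappa\ge1$, there is an $n\times n$ pair with $\kappa(A,B)\le\kappa$ for which some $\partial f^*(x)$ has $\min\{n,\nu(\kappa)\}$ vertices and some $y$ requires that many terms.*

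*Proof.* (i) Let $Y(x)$ be the set of global maximizers. Since $f$ is continuous and superlinear, the supremum defining $f^*$ near $x$ may be restricted to a fixed compact set. The formula for the subdifferential of a maximum over a compact set [5] gives $\partial f^*(x)=\operatorname{conv}Y(x)$. By Theorem 4.2, $Y(x)$ has at most $m$ points, and $Y(0)=\{0\}$.

For $x\ne0$, the points of $Y(x)$ are positive multiples of vectors $z_{\alpha_j}$ with distinct $\alpha_j$. By Lemma 2.2, there are no more of them than there are vectors $v_i$ in (2.4). The $v_i$ are linearly independent, and every square submatrix of the Cauchy matrix $[1/(\alpha_j+\lambda_i)]$ is nonsingular. So the points of $Y(x)$ are linearly independent, and they are the vertices of a simplex.

(ii) The convex function $f^{**}$ is finite, so we may choose $x\in\partial f^{**}(y)$. This means that $y\in\partial f^*(x)$, or equivalently that $f^{**}(y)=x^Ty-f^*(x)$. For any convex combination $y=\sum_jp_jy^j$ with positive weights,
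$$\sum_jp_jf(y^j)-f^{**}(y)=\sum_jp_j\big(f(y^j)+f^*(x)-x^Ty^j\big).$$
Each term on the right is nonnegative, and it vanishes if and only if $y^j\in Y(x)$. So the required representations are those of $y$ by vertices of the simplex $\partial f^*(x)$. There is exactly one of these, and it has at most $m$ terms.

(iii) Take $A,B,x$ from Theorem 4.2(ii), and let $y$ be the barycenter of $\partial f^*(x)$. □

When $m=1$, part (ii) says that $f=f^{**}$. For the product (1.1), this recovers the sufficiency of the convexity condition in [8]. The next case says that if $\kappa(A,B)\le97+56\sqrt3$, every point of the graph of $f^{**}$ lies on a chord of the graph of $f$, whatever the dimension. For $n\ge3$ this constant cannot be increased.

Corollary 3.4 holds for arbitrary measures, so it also applies to mixture densities. For mixtures of unit-variance Gaussian densities with centers in an interval of length $D$, the largest number of modes has order $D^2$ as $D\to\infty$. The upper bound is due to Dytso, Yagli, Poor and Shamai [1], and the lower bound to Kashyap and Krishnapur [7] and Polyanskiy and Wu [10]. For the hyperbolic secant density we obtain the exact number.

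**Corollary 5.2.** *Let $D\ge0$. As $\omega$ ranges over the probability measures on $[0,D]$, the largest number of local maxima of the density*
$$s\mapsto\frac1\pi\int\operatorname{sech}(s-v)\,d\omega(v)$$
*is the least positive integer $k$ such that $D\le2\log\cot\frac{\pi}{4k+4}$. This number is asymptotic to $\frac\pi4e^{D/2}$ as $D\to\infty$.*

*Proof.* With $\alpha=e^{2s}$ and $\lambda=e^{2v}$, we have $\operatorname{sech}(s-v)=2\sqrt{\alpha\lambda}/(\alpha+\lambda)$. Up to constant factors, these densities are therefore exactly the functions $\varphi_\mu(e^{2s})$ with $\theta=1/2$ and $\mu\in\mathcal M$ supported in $[1,e^{2D}]$. By Corollary 3.4, there are at most $\nu(e^{2D})$ local maxima. This bound is attained by a single atom if $\nu(e^{2D})=1$, and otherwise by a dilation of the measure in Lemma 4.1. Formula (1.4) gives the stated value. □

## Conclusions.

For the product of two positive-definite quadratic forms and $2\le k\le n$, the number $\cot^4(\pi/4k)$ is the infimum of the condition numbers $\kappa(A,B)$ at which each of the following can occur:

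1. The equation $\nabla f(y)=x$ has $2k-1$ solutions.
2. The supremum defining $f^*(x)$ is attained at $k$ points.
3. The convex envelope of $f$ requires $k$ points.

For the functions (2.1) with unequal exponents, the same holds with the thresholds (3.2).

These are worst-case results for a given bound on the condition number. We have not determined the largest number of solutions for each individual pair $(A,B)$, which can depend on the interior eigenvalues as well. The corresponding question for three or more distinct factors involves several parameters $\alpha$, and the identity (3.6) does not apply to it directly.
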